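# Convergence rates and lower bounds for the HJB-POD approach on a full tree with analytic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HJB-POD method of Alla and Saluzzi solves a finite horizon control problem on a tree of discrete trajectories, after projecting the dynamics on a POD basis computed from all the nodes. Its error estimate involves the singular values of a matrix with exponentially many columns and does not say how many modes are needed.

Here we determine the worst case of this number, up to constants in the exponents. We consider bounded Lipschitz dynamics in any dimension that are analytic in the state, with snapshots from the unpruned explicit Euler tree with $N$ steps. For autonomous dynamics, the reduction error with $\ell$ modes is $O(\ell^{-c/\log\log N}+\Delta t^2)$, and one fixed quadratic system in a Hilbert space attains a rate of this form. For that system no polynomial number of modes gives any positive order in $\Delta t$, although the Kolmogorov widths of its trees decay faster than every power. For time dependent dynamics and equally weighted time levels, $\log\log N$ becomes $\log N$. In both cases, first order accuracy requires a relative energy tolerance $\exp(-\Theta(\log^2N))$ in the worst case.

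**Keywords:** optimal control, Hamilton-Jacobi-Bellman equation, Proper Orthogonal Decomposition, tree structure, error estimates, lower bounds

## 1. Introduction

Dynamic programming characterizes the value function of a control problem through a Hamilton-Jacobi-Bellman (HJB) equation, which can be solved on a grid only in low dimension. For large systems it is therefore often combined with Proper Orthogonal Decomposition (POD). We refer to [1] for this coupling and to [2, 3] for its error analysis. A difficulty is that the snapshots must be computed before the optimal control is known.

The tree structure algorithm [4, 5] replaces the grid by all the Euler trajectories generated by $M$ controls in $N$ time steps. Alla and Saluzzi [6] proposed to use this tree as the snapshot set, so that no control has to be guessed. A multilinear version is studied in [7]. For bounded, Lipschitz data satisfying semiconcavity conditions, [6, Theorem 5.1] bounds the error between the exact value $v$ and the reduced value $V^\ell$ by

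$$
|v-V^\ell|\le C\Big(\big(\textstyle\sum_{i>\ell}\sigma_i^2\big)^{1/2}+\Delta t\Big), \tag{1}
$$

where $\sigma_i$ are the singular values of the snapshot matrix. In practice $\ell$ is selected from the fraction $\mathcal E(\ell)$ of retained energy. The first term in (1) is then of size $M^{N/2}(1-\mathcal E(\ell))^{1/2}$, so (1) asks for an exponentially small tolerance.

The source of this factor is that POD minimizes an average error, whereas the value depends on one branch. For snapshots along a single trajectory, the gap between average and pointwise errors was exhibited in [8]. García-Archilla and Novo [9] then showed that smoothness in time gives Hölder bounds whose exponent is independent of the number of snapshots. Kolmogorov widths of reachable sets are estimated in [10], but these concern the best subspace. To our knowledge, no rate in $\ell$ and no lower bound has been published for the subspace that POD extracts from the tree.

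We study how far (1) can be improved for dynamics that are analytic in the state. The snapshot tree is unpruned and errors are measured at its root. We obtain four results.

1. For autonomous dynamics, the reduction error is at most $C(1-\mathcal E(\ell))^{c/\log N}$. The exponential factor disappears but, in contrast with [9], the exponent has to degenerate like $1/\log N$.
2. For the same class, the worst case rate in the rank is $\ell^{-\Theta(1/\log\log N)}$, down to the level of the time discretization error. A fixed infinite dimensional quadratic system needs $N^{\Theta(\log\log N)}$ POD modes for first order accuracy, while $N^{o(1)}$ well chosen vectors suffice.
3. For time dependent dynamics and equally weighted levels, the rate is $\ell^{-\Theta(1/\log N)}$, so no polynomial rank guarantees convergence. With the weights of [6], convergence can fail even with $\exp(N^{1-o(1)})$ modes.
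4. For a scalar reaction diffusion equation with a semi-implicit scheme and generic short horizons, no energy tolerance that is polynomial in $\Delta t$ gives convergence.

The mechanism is as follows. A typical branch corresponds to a random control, and stays within $O(N^{-1/2})$ of the trajectory of the averaged dynamics. An effect of degree $k$ in the control has size about $N^{-k/2}$ there, although it can have size $e^{-Ck}$ on the optimal branch. POD ranks it behind a large number of directions of lower degree, and we count these directions from above and from below.

Several tools are borrowed. Orthogonal decompositions and noise operators on product spaces are standard [11]. Combining noise with Hadamard's three circles theorem is an idea from population recovery [12]. Cauchy estimates in the parameters are a usual tool in model reduction [13], and one block of our examples is built from the iterated integrals of the Chen-Fliess series [14].

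Sections 2 and 3 recall the control problem and its reduction. Section 4 contains the error estimates and Section 5 the lower bounds. Section 6 treats the reaction diffusion equation, and Section 7 discusses the limits of the results.

## 2. The optimal control problem

Let $H$ be a real separable Hilbert space, for instance $\mathbb R^d$, and let $U$ be a set of $M\ge2$ controls. We consider

$$
\dot y(s)=f(y(s),u(s),s),\quad y(0)=y_0,\qquad
v=\inf_{u(\cdot)}\Big\{\int_0^TL(y,u,s)\,ds+g(y(T))\Big\},
$$

where the infimum is over measurable $u:[0,T]\to U$.

### 2.1. Dynamic programming on a tree structure

Let $N\ge3$, $h=\Delta t=T/N$ and $t_n=nh$. A word $\mathbf u=(u_0,\dots,u_{n-1})\in U^n$ with $0\le n\le N$ defines a node $\zeta(\mathbf u)=y_n$ through

$$
y_{i+1}=y_i+hf(y_i,u_i,t_i).
$$

The tree $\mathcal T$ is the family of these nodes, counted with multiplicity, so that $M^N\le|\mathcal T|\le2M^N$. Dynamic programming on $\mathcal T$ returns at the root

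$$
V=\min_{\mathbf u\in U^N}\Big\{h\sum_{n<N}L(y_n,u_n,t_n)+g(y_N)\Big\}. \tag{2}
$$

We make two assumptions.

**(H1)** The data are continuous, $|f|\le M_f$, and $f,L,g$ are Lipschitz in the state with constants $L_f,L_L,L_g$.

**(H2)** There is $R>0$, independent of $N$, such that each $f(\cdot,u,s)$ extends holomorphically to the ball of radius $R$ around each node in the complexification of $H$. The constants $M_f$ and $L_f$ remain valid on these balls.

Polynomial dynamics with bounded trees satisfy these conditions after a cut-off away from the nodes. The time discretization error $v-V$ is analysed in [5], and our upper bounds concern the additional error due to model reduction.

## 3. Model order reduction and POD method

Let $W\subset H$ be a finite dimensional subspace with orthogonal projector $P$. The reduced trajectories are

$$
y^W_0=Py_0,\qquad y^W_{i+1}=y^W_i+hPf(y^W_i,u_i,t_i),
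$$

and $V^W$ is defined by inserting them in (2). Put $\rho(W)=\max_{\zeta\in\mathcal T}|\zeta-P\zeta|$. Along any control sequence,

$$
|y_n-y_n^W|\le\rho(W)+|Py_n-y_n^W|\le\rho(W)+hL_f\sum_{i<n}|y_i-y_i^W|.
$$

As in [6], Grönwall's lemma gives

$$
|V-V^W|\le(TL_L+L_g)e^{L_fT}\rho(W). \tag{3}
$$

Let $\mathbb E$ denote the average over independent uniform controls $u_0,\dots,u_{N-1}$. Given level weights $\pi_n$, the correlation operator of the tree is

$$
\mathcal Ce=\sum_{n=0}^N\pi_n\,\mathbb E\big[\langle y_n,e\rangle y_n\big],
$$

with eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$. We assume $\mathcal C\neq0$. The *plain weights* $\pi_n=M^n/|\mathcal T|$ give the method of [6], with $\mu_i=\sigma_i^2/|\mathcal T|$. Since they favour the last levels, we also consider the *balanced weights* $\pi_n=1/(N+1)$.

The POD space $W_\ell$ is spanned by the first $\ell$ eigenvectors, omitting those with zero eigenvalue. Ties may be broken arbitrarily. We write $P_\ell$ for its projector, $V^\ell=V^{W_\ell}$, and

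$$
\mathcal E(\ell)=\frac{\mu_1+\dots+\mu_\ell}{\operatorname{tr}\mathcal C},\qquad
\ell(\delta)=\min\{\ell\ge1:\ 1-\mathcal E(\ell)\le\delta\},\quad 0<\delta<1.
$$

The tail $\sum_{i>\ell}\mu_i$ is the least weighted mean square distance of the nodes from a subspace of dimension at most $\ell$. The spectral theorem also gives

$$
\mu_\ell|P_\ell e|^2\le\langle\mathcal Ce,e\rangle\quad(e\in H),\qquad
\langle\mathcal Ce,e\rangle\le\mu_{\ell+1}|e|^2\quad(e\perp W_\ell). \tag{4}
$$

We treat two cases in parallel.

- **Case A:** $f$ is autonomous, the weights are plain or balanced, and $\Lambda=\log\log N$.
- **Case B:** $f$ may depend on time, the weights are balanced, and $\Lambda=\log N$.

The remaining combination is considered in Proposition 5.5.

## 4. Error estimates for the HJB-POD method

In this section $c,C,N_0$ denote positive constants that depend only on $T,M,|y_0|$ and the constants in (H1) and (H2).

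**Theorem 4.1.** *Assume (H1) and (H2). In Cases A and B, for all $N\ge3$ and $\ell\ge1$,*

$$
|V-V^\ell|\le C\,(1-\mathcal E(\ell))^{c/\log N}
\qquad\text{and}\qquad
|V-V^\ell|\le C\big(\ell^{-c/\Lambda}+\Delta t^2\big).
$$

The proof uses three lemmas. In Case A, let $\mathcal A=U\cup\{*\}$, where $*$ is an idle control with $f(\cdot,*)=0$. In Case B, let $\mathcal A=U$. Idle steps can be deleted from an autonomous recursion, so $\zeta(\mathbf a)$ is a node for every $\mathbf a\in\mathcal A^n$ with $n\le N$. For signed measures $\nu_i$ on $\mathcal A$, define the multilinear map

$$
Z(\nu_0,\dots,\nu_{n-1})=\sum_{\mathbf a\in\mathcal A^n}\nu_0(a_0)\cdots\nu_{n-1}(a_{n-1})\,\zeta(\mathbf a).
$$

We write $[a]$ for the unit mass at $a$ and $\omega$ for the uniform probability on $U$. Set

$$
B=|y_0|+TM_f+R,\qquad K=\max\{1,\,16TM_fe^{L_fT}/R\}.
$$

**Lemma 4.2.** *If $j\ge1$ of the $\nu_i$ are differences of two probabilities and the others are probabilities, then $|Z|\le B(Kj/N)^j$.*

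*Proof.* By taking convex combinations, we may assume that $\nu_i=[b_i]-[a_i]$ on a set $S$ of $j$ indices and $\nu_i=[a_i]$ elsewhere. For $z\in\mathbb C^S$, consider the recursion

$$
y_{i+1}(z)=y_i(z)+h\big((1-z_i)f(y_i(z),a_i,t_i)+z_if(y_i(z),b_i,t_i)\big),
$$

with $z_i=0$ for $i\notin S$. Let $\varrho=4N/(Kj)$. If all $|z_i|\le\varrho$, induction and Grönwall's lemma give

$$
|y_i(z)-y_i(0)|\le2hM_f\,j\varrho\,e^{L_fT}\le R/2.
$$

Thus $y_n(z)$ is well defined, holomorphic and bounded by $B$ on this polydisc.

If $\varrho\ge2$, then $Z$ is the integral over $[0,1]^S$ of the mixed derivative $\big(\prod_{i\in S}\partial_{z_i}\big)y_n$. Cauchy's estimate gives $|Z|\le B(2/\varrho)^j$. If $\varrho<2$, we use $|Z|\le2^jB$. Both bounds are at most $B(4/\varrho)^j=B(Kj/N)^j$. ∎

The next lemma passes from a typical node to every node.

**Lemma 4.3.** *In Cases A and B, $\rho(W_\ell)\le C\mu_{\ell+1}^{\,c/\log N}$.*

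*Proof.* Fix a unit vector $e\perp W_\ell$ and a node $\zeta(\mathbf a)$ with $\mathbf a\in U^n$. For plain weights, append idle controls so that $n=N$. The polynomial

$$
\phi(z)=\big\langle e,Z\big((1-z)\omega+z[a_0],\dots,(1-z)\omega+z[a_{n-1}]\big)\big\rangle
$$

satisfies $\phi(1)=\langle e,\zeta(\mathbf a)\rangle$. By Lemma 4.2, its $j$-th Taylor coefficient at any point of $[0,1]$ is at most $\binom njB(Kj/N)^j\le B(\mathrm eK)^j$ in modulus. Hence

$$
|\phi(z)|\le2B\qquad\text{if }\operatorname{dist}(z,[0,1])\le r_0:=1/(2\mathrm eK). \tag{5}
$$

We also have $\phi(z)=\sum_Sz^{|S|}(1-z)^{n-|S|}m_S$. Here $m_S$ is the mean of $\langle e,\zeta\rangle$ over the $M^{n-|S|}$ words that agree with $\mathbf a$ on $S$ and have letters in $U$ elsewhere. These words remain distinct when their idle letters are deleted.

For plain weights, (4) bounds the sum of $\langle e,\zeta\rangle^2$ over the tree by $2M^N\mu_{\ell+1}$. For balanced weights, it bounds the sum over level $n$ by $(N+1)M^n\mu_{\ell+1}$. In either situation, the Cauchy-Schwarz inequality gives $m_S^2\le(N+1)M^{|S|}\mu_{\ell+1}$. Therefore, for $|z|\le r_0/N$,

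$$
\frac{|\phi(z)|}{2B}\le\frac{(|1-z|+\sqrt M|z|)^n}{2B}\sqrt{(N+1)\mu_{\ell+1}}\le C\sqrt{N\mu_{\ell+1}}=:\epsilon .
$$

By (5) and the three circles theorem with radii $r_0/N$, $r_0/2$, $r_0$, we get $|\phi|/(2B)\le\epsilon^{\log2/\log N}$ on the disc of radius $r_0/2$ around $0$.

Now move the centre to $1$ in $\lceil4/r_0\rceil$ equal steps. The disc of radius $r_0/4$ around each new centre lies in the previous disc of radius $r_0/2$. The three circles theorem with radii $r_0/4$, $r_0/2$, $r_0$ then gives the square root of the previous bound on the new disc of radius $r_0/2$. We conclude that $|\phi(1)|\le2B\epsilon^{c/\log N}$. Since $(C\sqrt N)^{c/\log N}$ is bounded, the lemma follows. ∎

It remains to estimate the decay of the eigenvalues.

**Lemma 4.4.** *In Cases A and B,*

$$
\Big(\sum_{i>\ell}\mu_i\Big)^{1/\log N}\le C\big(\ell^{-c/\Lambda}+e^{-cN^{1/4}}\big).
$$

*Proof.* We may assume $N\ge N_0$. Let $D=C\log N$ in Case A and $D=2MN$ in Case B. For each integer $0\le k\le N^{1/4}$ we construct a space $W$ such that

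$$
\dim W\le D^k,\qquad \mathbb E\operatorname{dist}(y_n,W)^2\le4B^2N^{-k/2}\quad\text{for all }n\le N. \tag{6}
$$

The lemma follows on taking $k=\min\{\lfloor\log\ell/\log D\rfloor,\lfloor N^{1/4}\rfloor\}$. For $k=0$ we take $W=\{0\}$, so let $k\ge1$.

*Truncation of the degree.* Writing $[u_i]=\omega+([u_i]-\omega)$ gives $y_n=\sum_S\zeta_S$. The term $\zeta_S$ is the value of $Z$ with arguments $[u_i]-\omega$ on $S$ and $\omega$ elsewhere. It depends only on the controls indexed by $S$ and has mean zero in each of them. The terms are therefore orthogonal in mean square.

If $|S|=k$, then $\sum_{S'\supseteq S}\zeta_{S'}$ is the value of $Z$ with arguments $[u_i]-\omega$ on $S$ and $[u_i]$ elsewhere. Lemma 4.2 and summation over $S$ give

$$
\sum_{|S'|\ge k}\mathbb E|\zeta_{S'}|^2\le\binom NkB^2\Big(\frac{Kk}N\Big)^{2k}\le B^2\Big(\frac{\mathrm eK^2k}N\Big)^k\le B^2N^{-k/2}. \tag{7}
$$

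As $n$, $S$ and the controls vary, the terms with $|S|<k$ take at most $(N+1)\sum_{j<k}(MN)^j\le(2MN)^k$ values. Their span satisfies (6) in Case B.

*Compression in Case A.* A term with $|S|=j<k$ has the form

$$
\zeta_S=Z(\omega^{d_0},\nu_1,\omega^{d_1},\dots,\nu_j,\omega^{d_j}),
$$

where a power denotes repetition of an argument, and each $\nu_i$ is one of the $M$ measures $[u]-\omega$. Put $\epsilon_0=1/(4\mathrm eK)$ and $G=\lfloor\epsilon_0N/k\rfloor$. Write $d_i=q_iG+d_i'$ with $0\le d_i'<G$.

In the last $d_i'$ positions of each block, substitute $\omega=[*]+\nu_*$, where $\nu_*=\omega-[*]$. There are at most $kG\le\epsilon_0N$ such positions. After expanding and deleting idle steps, every term has the form

$$
Z(\omega^{q_0G},\nu_*^{m_0},\nu_1,\dots,\nu_j,\omega^{q_jG},\nu_*^{m_j}). \tag{8}
$$

The number of terms with $m_0+\dots+m_j=m\ge k$ is at most $(\mathrm e\epsilon_0N/m)^m$. By Lemma 4.2 and $j+m\le\min\{N,2m\}$, each has norm at most $BK^k(2Km/N)^m$. Their sum thus has norm at most $BK^k2^{-m}$.

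Discard the terms with $m>m_*:=\lceil3k\log_2N\rceil$. There are at most $N^k$ sets $S$ with $|S|<k$, so the total error is at most $BK^kN^{-2k}\le BN^{-k}$. Let $W$ be the span of the remaining vectors (8), over all levels and controls. Together with (7), this gives the distance bound in (6).

These vectors are determined by $j$, the $\nu_i$, the $q_i$ and the $m_i$. Since $\sum q_i\le N/G\le2k/\epsilon_0$ and $\sum m_i\le m_*$, we obtain

$$
\dim W\le k\,M^k\,2^{k+2k/\epsilon_0}\binom{m_*+k}{k}\le(C\log N)^k. \qquad ∎
$$

*Proof of Theorem 4.1.* By (3) and Lemma 4.3, $|V-V^\ell|\le C\mu_{\ell+1}^{c/\log N}$. The first estimate follows from $\mu_{\ell+1}\le B^2(1-\mathcal E(\ell))$. The second follows from Lemma 4.4, since $e^{-cN^{1/4}}\le C\Delta t^2$. ∎

## 5. Lower bounds for the HJB-POD method

From now on $U$ consists of $M\ge2$ equispaced points of $[-1,1]$, including $\pm1$. In this section $T=1$, and constants depend only on $M$ and on an integer $r\ge2$.

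**Theorem 5.1.** *In each of Cases A and B there is a problem on a space of square summable sequences, independent of $N$ and $\ell$, that satisfies (H1) and (H2). Up to a cut-off away from the trajectories, its dynamics are quadratic with an additive scalar control, and its cost is a quadratic terminal cost. For all $N\ge3$ and $\ell\ge1$:*

*(a) $c\,(\ell^{-C/\Lambda}+\Delta t^2)\le V^\ell-v\le C(\ell^{-c/\Lambda}+\Delta t^2)$;*

*(b) $V^{\ell(\delta)}-v\ge c\,\delta^{C/\log N}$ for every $\delta\in(0,1)$;*

*(c) there is a space $W$ of dimension $\ell$, independent of $N$, with $\rho(W)\le C\ell^{-r}$ and $|V^W-v|\le C(\ell^{-r}+\Delta t^2)$.*

*In Case A the problem does not depend on $r$. In Case B its coefficients are $C^r$ in time.*

### 5.1. Construction of the examples

The state $y=(\xi,\tau,\eta)$ has three blocks. The first contains the directions that POD will miss:

$$
\dot\xi_0=u,\qquad\dot\xi_{p+1}=\xi_p^2\quad(p\ge0),\qquad\xi(0)=0.
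$$

The second records the time discretization error of the snapshots:

$$
\dot\tau_1=1,\quad\dot\tau_2=\tau_1,\quad\dot\tau_3=\tau_2,\quad\dot\tau_4=\tau_1^2,\qquad\tau(0)=0.
$$

The third produces many large eigenvalues. It is indexed by the finite words $w$ over an alphabet $\mathcal I$:

$$
\eta_\emptyset\equiv1,\qquad\dot\eta_{wa}=b_a\,\eta_w,\qquad\eta_{wa}(0)=0\quad(a\in\mathcal I).
$$

- In **Example A**, $\mathcal I=\{0,1\}$, $b_0=1$ and $b_1=\xi_0$. We put $\theta_0=\theta_1=1$.
- In **Example B**, $\mathcal I$ is the set of dyadic intervals $I\subset[0,1]$, and $b_I=\theta_I\gamma_I(s)\xi_0$ with $\theta_I=|I|^{r+1}$. Here $\gamma_I$ is the affine rescaling to $I$ of a fixed $\gamma\in C_c^\infty(0,1)$ with $0\le\gamma\le1$ and $\gamma=1$ on $[1/4,3/4]$.

The right hand side is a continuous polynomial of degree two on $H$. In Example B it is $C^r$ in time, because the intervals of length $2^{-j}$ contribute $O(2^{-j})$ to the $C^r$ norm of the coefficients.

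For $u\equiv1$ we have $\xi_p(s)=c_ps^{2^{p+1}-1}$, with $c_0=1$ and $c_p=c_{p-1}^2/(2^{p+1}-1)$. It follows that $-2^{-p}\log_2c_p\le\sum_{i\ge1}(i+1)2^{-i}=3$, and

$$
8^{-2^p}\le c_p\le3^{-2^{p-1}}\qquad(p\ge1). \tag{9}
$$

By induction, all exact and Euler trajectories satisfy

$$
|\xi_p|\le c_p,\qquad0\le\tau\le(1,\tfrac12,\tfrac16,\tfrac13),\qquad
|\eta_{a_1\cdots a_k}|\le\frac{\theta_{a_1}\cdots\theta_{a_k}}{k!}. \tag{10}
$$

Since $\sum_a\theta_a^2\le2$, these bounds give $|y|^2<7$. We multiply $f$ by a smooth function of $|y|^2$ that equals $1$ for $|y|\le4$ and vanishes for $|y|\ge5$.

Let $y^*$ be the exact final state for $u\equiv1$. We take

$$
L=0,\qquad g(y)=\chi(|y-y^*|^2),
$$

where $\chi$ is smooth, nondecreasing, eventually constant, and equal to the identity on $[0,36]$. Then (H1) and (H2) hold with $R=1$. The data have bounded second derivatives, so the semiconcavity conditions of [6] hold too.

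The target is reachable, Euler's method has order one, and reduced states lie in $W_\ell$. Hence

$$
v=0,\qquad0\le V\le Ch^2,\qquad V^\ell\ge\operatorname{dist}(y^*,W_\ell)^2. \tag{11}
$$

### 5.2. Directions that POD misses

Let $X=\max_{n\le N}|h\sum_{i<n}u_i|$. The maximal form of Hoeffding's inequality gives $\mathbb P(X\ge t)\le2e^{-Nt^2/2}$ whenever $T\le1$. Integrating, we get for integers $q\ge1$

$$
\mathbb EX^{2q}\le2\,q!\,(2/N)^q\le2(2q/N)^q. \tag{12}
$$

**Lemma 5.2.** *If $N\ge2^{32}$, $1\le\beta\le\sqrt N/16$ and $\mu_\ell\ge N^{-\beta}$, then $\operatorname{dist}(y^*,W_\ell)\ge\frac12\,8^{-8\beta}$.*

*Proof.* Choose $q=2^p\in[4\beta,8\beta)$, and let $e_p$ be the unit vector of the coordinate $\xi_p$. By induction on $p$, we have $|\xi_p|\le X^q$ at every level. Since $2q\le\sqrt N$, (12) gives $\langle\mathcal Ce_p,e_p\rangle\le2N^{-q/2}$. By (4), $|P_\ell e_p|^2\le2N^{-q/4}$. Using (9), $|y^*|\le3$ and $q\ge4$, we find

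$$
\operatorname{dist}(y^*,W_\ell)\ge\langle y^*,e_p-P_\ell e_p\rangle\ge8^{-q}-3\sqrt2\cdot16^{-q}\ge\tfrac12\,8^{-q}. \qquad ∎
$$

We now show that many eigenvalues satisfy this hypothesis.

**Lemma 5.3.** *Let $\beta_0=2r+10$, let $N\ge N_0$, and let $k\ge1$ be an integer. For both choices of weights, $\mu_\ell\ge N^{-\beta_0k}$ provided that*

- *$k\le\log^3N$ and $\ell\le(\log N)^{k/2}$, in Example A;*
- *$k\le N/16$ and $\ell\le(N/(16k))^k$, in Example B.*

*Proof.* Write $x_i=h(u_0+\dots+u_{i-1})$ for the value of $\xi_0$ at level $i$. We will choose a family of words whose coordinates at level $N$ have the form

$$
\eta_w=\sum_{0\le i_1<\dots<i_k<N}\kappa_w(\mathbf i)\,x_{i_1}\cdots x_{i_k}.
$$

Put $i_0=-1$ and $d_j=i_j-i_{j-1}-1$. Call $\mathbf i$ *spaced* if all $d_j\ge1$.

*Isolating one coefficient.* For spaced $\mathbf i$, the $k$ pairs of controls $(u_{i_j-1},u_{i_j})$ are disjoint. With probability $(2/M^2)^k$, each pair equals $(\epsilon_j,-\epsilon_j)$ for some sign $\epsilon_j$. Condition on this event and on all other controls. The signs are then independent and uniform. Each $x_{i_j}$ is a constant plus $h\epsilon_j$, and all other $x_i$ are constant.

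The coefficient of $\epsilon_1\cdots\epsilon_k$ in $\eta_w$ is therefore $h^k\kappa_w(\mathbf i)$. By Parseval's identity, for all real $\alpha_w$,

$$
\mathbb E\Big(\sum_w\alpha_w\eta_w\Big)^2\ge\Big(\frac{2h^2}{M^2}\Big)^k\Big(\sum_w\alpha_w\kappa_w(\mathbf i)\Big)^2. \tag{13}
$$

It suffices to find at least $\ell$ words for which

$$
\max_{\mathbf i\text{ spaced}}\Big|\sum_w\alpha_w\kappa_w(\mathbf i)\Big|\ge N^{-(r+3)k}|\alpha|\qquad\text{for all }\alpha. \tag{14}
$$

Indeed, since $\pi_N\ge1/(N+1)$ and $N\ge M^2$, (13) and (14) give $\langle\mathcal Ce,e\rangle\ge N^{-\beta_0k}|e|^2$ on the span of these coordinates. The min-max principle then applies.

*Example A.* Let $m=\lceil\sqrt{\log N}\rceil$. Take the $m^k$ words $w=0^{a_1}1\,0^{a_2}1\cdots0^{a_k}1$ with $0\le a_j<m$. Expanding the Euler recursion gives

$$
\kappa_w(\mathbf i)=h^k\prod_{j=1}^kh^{a_j}\binom{d_j}{a_j}.
$$

Put $G=\lfloor N/(2km)\rfloor$ and restrict every $d_j$ to $\{G,2G,\dots,mG\}$. These choices define spaced indices with $i_k<N/2+k\le N$. On them, the matrix $(\kappa_w(\mathbf i))$ is $h^k\Gamma^{\otimes k}$, where

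$$
\Gamma_{qa}=h^a\binom{qG}{a},\qquad1\le q\le m,\quad0\le a<m.
$$

To estimate $\Gamma^{-1}$, take $\alpha\in\mathbb R^m$ and let $Q(t)=\sum_a\alpha_ah^a\binom ta$. Lagrange interpolation at $G,\dots,mG$ gives $|Q(t)|\le(3m)^m|\Gamma\alpha|$ for complex $|t|\le2mG$.

The number $\alpha_ah^a$ is the $a$-th forward difference of $Q$ at $0$, so it equals $Q^{(a)}(t)$ for some $t\in[0,a]$. Cauchy's estimate with radius $mG$ yields

$$
|\alpha_a|\le(hG)^{-a}(3m)^m|\Gamma\alpha|\le(12km^2)^m|\Gamma\alpha|.
$$

Thus $\|\Gamma^{-1}\|\le\sqrt m\,(12km^2)^m\le N$ for large $N$, uniformly in $k\le\log^3N$. The left side of (14) is consequently at least $h^km^{-k/2}N^{-k}|\alpha|\ge N^{-3k}|\alpha|$.

*Example B.* Let $J$ be the power of two with $N/16<J\le N/8$. Take the words $w=I_1\cdots I_k$ made of distinct intervals of length $1/J$ in increasing order. Their number $\binom Jk$ lies between $(N/(16k))^k$ and $N^k$.

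Choose a grid point $t_{i(I)}$ in the middle half of each such interval. The indices $\mathbf i(w)=(i(I_1),\dots,i(I_k))$ are spaced. Moreover, $\kappa_w(\mathbf i(w'))$ equals $h^kJ^{-(r+1)k}$ if $w=w'$, and is zero otherwise. Choosing $w'$ with the largest $|\alpha_{w'}|$ gives (14). ∎

### 5.3. Proof of Theorem 5.1

(a) The upper bound follows from Theorem 4.1 and (11).

For the lower bound, note that at level $n$

$$
\tau_2=h^2\binom n2,\qquad\tau_3=h^3\binom n3,\qquad\tau_4=h^3\sum_{i<n}i^2=2\tau_3+h\tau_2.
$$

The functional $\tau_4-2\tau_3-h\tau_2$ therefore vanishes on the tree, and hence on $W_\ell$. It has norm at most $\sqrt6$ and takes the value $-h/2$ at $y^*$. By (11),

$$
V^\ell\ge h^2/24\qquad\text{for all }N\text{ and }\ell. \tag{15}
$$

This proves (a) when $N<N_0$. It also proves (a) when $\log\ell>\log^3N$, because then $\ell^{-2/\Lambda}\le h^2$.

In the remaining range, take $k=\max\{1,\lceil2\log\ell/\Lambda\rceil\}$. If $N_0$ is large enough, then $k\le\log^3N$ and $N/(16k)\ge\sqrt N$. Since $\ell\le e^{k\Lambda/2}$, Lemma 5.3 applies. Lemma 5.2 with $\beta=\beta_0k$ gives

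$$
V^\ell\ge\tfrac14\,8^{-16\beta_0k}\ge c\,\ell^{-C/\Lambda}.
$$

Together with (15), this proves (a).

(b) Let $\ell=\ell(\delta)$. Since $\eta_\emptyset=1$, we have $\operatorname{tr}\mathcal C\ge1$. If $\ell\ge2$, minimality gives $\delta<\sum_{i>\ell-1}\mu_i$. By Lemma 4.4 and $\ell-1\ge\ell/2$,

$$
\delta^{1/\log N}\le C\big(\ell^{-c/\Lambda}+e^{-cN^{1/4}}\big).
$$

This inequality is trivial for $\ell=1$. Raising it to a sufficiently large fixed power and using (a) proves (b).

(c) Let $1/\sigma=r+\frac12$. In both examples $\sum_a\theta_a^\sigma<\infty$, so the bounds in (10) form a $\sigma$-summable family. The $i$-th largest of them is therefore at most $Ci^{-r-1/2}$. Let $W$ be spanned by the coordinates with the $\ell$ largest bounds. Then $\rho(W)^2\le C\sum_{i>\ell}i^{-2r-1}\le C\ell^{-2r}$, and we conclude by (3) and (11). ∎

### 5.4. Consequences

**Corollary 5.4.** *Consider Case A or B as $N\to\infty$, with either a prescribed rank $\ell=\ell_N$ or the rank $\ell=\ell(\delta_N)$.*

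*(i) $V^\ell-V\to0$ for every problem satisfying (H1) and (H2) if and only if $\log\ell_N/\Lambda\to\infty$, respectively $\log(1/\delta_N)/\log N\to\infty$.*

*(ii) For each such problem there is $C$ such that $\ell_N\ge N^{C\Lambda}$, respectively $\delta_N\le e^{-C\log^2N}$, gives $|V^\ell-V|=O(\Delta t)$. For the examples, an error $O(\Delta t^\alpha)$ with any $\alpha>0$ forces $\ell_N\ge N^{c\Lambda}$, respectively $\delta_N\le e^{-c\log^2N}$, for large $N$ and some $c=c(\alpha)>0$.*

*(iii) As $\ell\to\infty$, the best error over all time steps, $\inf_{N\ge3}(V^\ell-v)$, is $\exp(-\Theta(\log\ell/\log\log\ell))$ in Example A and $\exp(-\Theta(\sqrt{\log\ell}))$ in Example B.*

*Proof.* Parts (i) and (ii) follow from Theorems 4.1 and 5.1, since $V-v=O(\Delta t^2)$ in the examples. By Theorem 5.1(a), $-\log(V^\ell-v)$ is comparable to $\min\{\log\ell/\Lambda,\log N\}$, up to additive constants. This minimum is largest when $\Lambda\log N$ is of order $\log\ell$, which gives (iii). ∎

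With plain weights and time dependent dynamics, the loss can be far larger.

**Proposition 5.5.** *There is a fixed infinite dimensional problem satisfying (H1) and (H2), with quadratic dynamics (up to a cut-off) that are $C^r$ in time, with the following property. For plain weights and any ranks with $\log\ell_N\le cN\log\log N/\log N$, the error $V^{\ell_N}-v$ has a positive limit along even $N$.*

*Proof.* Choose a nonzero $\varphi\in C_c^\infty(0,1/2)$, symmetric about $1/4$, with $|\varphi'|\le1$. Add to Example B, before the cut-off, a coordinate with $\dot\vartheta=\varphi'(s)$ and $\vartheta(0)=0$. Take $L=\chi((\vartheta-\varphi(s))^2)$ and $g=0$, so that $v=0$.

For even $N$, symmetry shows that $\vartheta$ vanishes at all levels $n\ge N/2$. Its unit vector $e$ thus satisfies $\langle\mathcal Ce,e\rangle\le M^{-N/2}$. The proof of Lemma 5.3 is unaffected by the new coordinate. With $k=\lfloor N\log M/(4\beta_0\log N)\rfloor$, it gives $\mu_\ell\ge M^{-N/4}$ for all $\ell\le(N/(16k))^k$. For small $c$ and large $N$, this includes the stated range.

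By (4), $|P_\ell e|\to0$. The reduced trajectories are bounded by $|y_0|+M_f$ and lie in $W_\ell$, so their $\vartheta$ coordinates tend to zero uniformly. Hence $V^\ell\to\int_0^1\varphi^2>0$. ∎

**Remark 5.6.** The lower bounds in Theorem 5.1 use only that the final reduced state lies in $W_\ell$. They persist if the online stage uses empirical interpolation, pruning, more controls or a smaller time step.

For given $N$ and $\ell$, the proof of (a) involves finitely many coordinates. Since the system is triangular, truncation gives an example in $\mathbb R^d$ with the same constants. The dimension $d$ then has to grow with $\ell$.

**Remark 5.7.** The loss comes from the POD truncation, since the tree itself contains good bases. Suppose we repeatedly add the node farthest from the current space. By [15], Kolmogorov widths bounded by $C(\ell+1)^{-r}$ for all $\ell\ge0$ imply a projection error at most $C'\ell^{-r}$ for this greedy procedure, with $C'$ depending only on $C$ and $r$. In our examples it therefore attains the rate in Theorem 5.1(c), uniformly in $N$.

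## 6. A nonlinear reaction diffusion equation

The failure of the energy criterion does not need a specially built system. We take the nonlinearity of [6, Test 1], with different data:

$$
\partial_sy=\partial_{xx}y+y^2-y^3+u(s)\cos x\quad\text{on }(0,\pi),\qquad y(\cdot,0)=0,
$$

with homogeneous Neumann conditions and $H=L^2((0,\pi),dx/\pi)$. The tree is generated by the semi-implicit scheme

$$
y_{n+1}=(I-h\partial_{xx})^{-1}\big(y_n+h(y_n^2-y_n^3)+hu_n\cos x\big).
$$

Let $y^*$ be the exact state at time $T$ for $u\equiv1$, and take the cost $|y(T)-y^*|^2$. Then $v=0$, and any reduced model with states in $W_\ell$ has value at least $\operatorname{dist}(y^*,W_\ell)^2$.

**Proposition 6.1.** *For every $T\in(0,1/12]$ outside a meagre set, the following holds for plain and balanced weights. If $\delta_N\ge N^{-p}$ for some fixed $p>0$, then $\ell(\delta_N)$ stays bounded and*

$$
\liminf_{N\to\infty}\operatorname{dist}(y^*,W_{\ell(\delta_N)})>0.
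$$

*Proof.* Extend functions evenly and $2\pi$-periodically. For $\varrho\ge1$, the norm $\|y\|_\varrho=\sum_{k\in\mathbb Z}\varrho^{|k|}|\hat y(k)|$ is submultiplicative. The heat semigroup and $(I-h\partial_{xx})^{-1}$ do not increase it. In particular, Duhamel's formula shows that the exact solution exists on $[0,1/12]$ with $\|y\|_1\le2$.

*The target.* For $u\equiv1$, let $E_k$ be the closed set of times at which the solution has no frequency above $k$. Suppose that some $E_k$ contains an open interval, and take the least such $k$. If $k=0$, the equation for frequency $1$ reads $0=1/2$ on that interval. If $k\ge1$, the equation for frequency $3k$ gives $\hat y(k)^3=0$ there, which contradicts minimality. So $\bigcup_kE_k$ is meagre. For $T$ outside this set, $y^*$ has infinitely many nonzero Fourier coefficients.

*The snapshots.* Along a branch,

$$
y_n=a_n\cos x+h\sum_{i<n}(I-h\partial_{xx})^{i-n}(y_i^2-y_i^3),\qquad a_n=h\sum_{i<n}(1+h)^{i-n}u_i.
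$$

Summation by parts gives $|a_n|\le2X$. If $X=0$, the branch is zero. Otherwise take $\varrho=1/(2X)\ge1$. Induction gives $\|y_n\|_\varrho\le1+12T\le2$, so the part of $y_n$ with frequencies at least $j$ has norm at most $2(2X)^j$. With $e_j=\sqrt2\cos jx$, (12) yields

$$
\sum_{i>j}\mu_i\le C_jN^{-j},\qquad\langle\mathcal Ce_j,e_j\rangle\le C_jN^{-j}. \tag{16}
$$

Two sibling leaves with last controls $\pm1$ differ by $2h(1+h)^{-1}\cos x$. Hence $\operatorname{tr}\mathcal C\ge c\,\pi_Nh^2\ge cN^{-3}$.

*The truncation.* Fix $j>p+3$ with $\langle y^*,e_j\rangle\ne0$. By (16), $\ell=\ell(\delta_N)\le j$ for large $N$. Minimality of $\ell$ gives

$$
j\mu_\ell+C_jN^{-j}\ge\sum_{i\ge\ell}\mu_i>\delta_N\operatorname{tr}\mathcal C\ge cN^{-p-3}.
$$

By (4) and (16), $|P_\ell e_j|^2\le CN^{p+3-j}\to0$. The lower limit of the distance is therefore at least $|\langle y^*,e_j\rangle|>0$. ∎

## 7. Conclusions and future works

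For analytic dynamics in Cases A and B, the exponentially small energy tolerance required by (1) can be relaxed to $\exp(-C\log^2N)$, and in general only the constant can be improved. The corresponding worst case rank is $N^{\Theta(\log\log N)}$ in Case A and $N^{\Theta(\log N)}$ in Case B. Having every trajectory among the snapshots does not make the POD space close to the best one, because the average over the tree gives little weight to the optimal branch.

The results have some limitations. They are asymptotic and the constants are not optimized, so they do not conflict with the good accuracy observed in [6] for $N=10$. The upper bounds depend on $L_f$, as (1) does, and are not uniform in the mesh size for a stiff PDE. The lower bounds concern the computed value, and we have not estimated the loss incurred by the computed control.

Our proofs also use the independence of the controls along a uniformly chosen branch, which is lost when the snapshot tree is pruned. We leave open whether pruning before the POD step restores an algebraic rate in $\ell$.
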